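\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\vect}[1]{\bm{\mathrm{#1}}}
\newcommand{\one}{\vect{1}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\QQ}{\bm{\mathfrak{Q}}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumptions}[thm]{Assumptions}
\newtheorem{algo}{Algorithm}
\newtheorem*{contributions}{Contributions}
\newlist{romanlist}{enumerate}{1}
\setlist[romanlist]{label=\textbf{(\roman*)},noitemsep}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Distributed Value Iteration with
  Nonparametric Bellman Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
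\maketitle

\begin{abstract}
  This paper gives a short and self-contained proof of the main theorem of
  Akiyama and Slavakis on value iteration (VI) in distributed reinforcement
  learning. The theorem says that, on every connected graph, the consensus
  errors of the agents' Q-functions and covariance matrices are
  $\mathcal{O}(m\varrho^m)$ after $m$ steps, for an explicit $\varrho<1$, and
  that VI with $M$ consensus steps per update eventually stays within
  $\mathcal{O}(M\varrho^M)$ of the fixed point of the centralized Bellman
  mapping. The new proof consists of a discriminant identity, one induction
  that covers all Laplacian eigenvalues, and a change of norm that reduces VI
  to a scalar inequality. It uses no convergence theorem from optimization and
  solves no second-order recurrence in closed form. It also shows that, for
  large $M$, boundedness of the iterates need not be assumed and the error
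  constant is independent of $M$. Finally, one polynomial identity yields the
  optimal learning rate, without the earlier restrictions on the graph and on
  the averaging parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

Value iteration (VI) computes the long-term loss, or Q-function, of a
reinforcement-learning (RL) problem by repeatedly applying a Bellman mapping
(B-Map)~\cite{bertsekas}. In distributed RL (DRL), the data that define the
B-Map are scattered over the nodes of a graph. No agent can apply the B-Map
alone, so each application must be approximated through messages between
neighbors.

Akiyama and Slavakis~\cite{AS} designed such a scheme for the nonparametric
B-Maps of~\cite{AVS}. Their agents run $M$ steps of a consensus recursion per VI
update, and use the same recursion to learn a network-wide covariance matrix.
Their main result~\cite[Thm.~5]{AS} gives an explicit linear rate for both
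consensus tasks and bounds the asymptotic distance of every agent from the
centralized solution. A companion result~\cite[Thm.~6]{AS} identifies the best
learning rate.

The original proof appears to be the only one available. It deduces stability
of the recursion's characteristic roots indirectly, from the convergence theory
of the Fej\'er-monotone hybrid steepest descent method~\cite{SY}. It then solves
the recursion separately for distinct roots, for double roots, and for the zero
Laplacian eigenvalue. The VI error is bounded by comparing two consecutive rounds
of consensus, with the help of an additional assumption on the Lipschitz
coefficients of the nodal B-Maps.

Several related results come close to parts of the theorem. Apart from its first
step, the consensus recursion is EXTRA~\cite{EXTRA} applied to a quadratic loss.
Linear convergence of EXTRA is known~\cite{EXTRA,LiYan}, but through Lyapunov
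estimates for general losses, whose rates are not the spectral one needed here.
Errors that decay geometrically with the number of inner consensus steps are
known for nested gradient methods~\cite{NEAR}. Fixed points of an average of
nodal mappings are computed in~\cite{DBPI}, by a different algorithm and with a
local guarantee.

The proof below borrows several ideas. The diagonalization of the Laplacian and
the factorization~\eqref{eq:factor} are retained from~\cite{AS}. Tracking the
error together with the disagreement among agents is standard in distributed
optimization, \textit{e.g.},~\cite{QuLi}, and a weighted sum of the two is used
for gossip-based VI in~\cite[Sec.~7]{Shihab}. Contractions with perturbations
that grow with the state are the main tool of~\cite{LM}. Tuning a consensus
method through its characteristic roots is classical~\cite{Kia}, and the sign of
the characteristic polynomial at a candidate rate is used for gradient tracking
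in~\cite[Lem.~2]{Wang}. No result of these works is invoked in the proofs.

\begin{contributions}\mbox{}
  \begin{enumerate}[label=\textbf{(\arabic*)},noitemsep]
  \item \textbf{(Consensus)} Stability is read off the discriminant, which
    removes the dependence on~\cite{SY}. One first-order inequality replaces the
    three explicit solutions of the recursion.
  \item \textbf{(Value iteration)} In a suitable norm, the VI error obeys a
    one-step scalar inequality. This proves the bound of~\cite{AS} with no
    assumption on the nodal B-Maps. For large $M$, it also proves boundedness of
    the iterates and gives a constant independent of $M$.
  \item \textbf{(Learning rate)} A polynomial identity replaces the two calculus
    lemmata behind~\cite[Thm.~6]{AS}, and extends that theorem to all connected
    graphs and all admissible parameters.
  \end{enumerate}
\end{contributions}

Sections~\ref{sec:DRL} and~\ref{sec:central} recall the model of~\cite{AS}.
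Section~\ref{sec:algorithm} describes the algorithm and states the theorems, and
Section~\ref{sec:conclusions} concludes. The appendix contains the complete
proofs.

\section{Distributed Reinforcement Learning}\label{sec:DRL}

\subsection{Preliminaries and notation}

Agents occupy the nodes $\mathcal{N}\coloneqq\{1,\ldots,N\}$, $N\geq2$, of a
graph $\mathcal{G}$ with Laplacian matrix $\vect{L}$. The all-one vector of
$\Real^N$ is $\one$, and $\norm{\cdot}$ is the Euclidean norm for real or complex
vectors and the Frobenius norm for matrices. The $n$th column $X^{(n)}$ of a
matrix $\vect{X}\in\Real^{d\times N}$ belongs to agent $n$. Thus $\vect{X}\one$
is the sum of the agents' vectors, and $Q\one\tr$ is the matrix in which every
agent holds $Q$.

A state $\vect{s}$ and an action $a\in\mathcal{A}$ are encoded by a feature
vector $\varphi(\vect{s},a)\in\Real^D$. A Q-function is a vector $Q\in\Real^D$,
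with value $Q\tr\varphi(\vect{s},a)$ at $(\vect{s},a)$. The theorem of~\cite{AS}
is stated for random Fourier features~\cite{RFF}; here $\varphi$ may be any
mapping into $\Real^D$.

\subsection{General assumptions}

The following are in force throughout.

\begin{assumptions}\label{ass:setting}\mbox{}
  \begin{romanlist}
  \item \textbf{(Graph)} $\mathcal{G}$ is undirected and connected.
  \item \textbf{(Actions)} The set $\mathcal{A}$ is finite.
  \item \textbf{(Data)} Agent $n$ holds a fixed finite list of tuples
    $(\vect{s}_i^{(n)},a_i^{(n)},g_i^{(n)},\vect{s}_i^{(n)\prime})$, each made of
    a state, an action, a one-step loss, and the next state.
  \end{romanlist}
\end{assumptions}

Consequently, $\vect{L}$ has eigenvalues
$\lambda_1\geq\cdots\geq\lambda_{N-1}>\lambda_N=0$ and orthonormal eigenvectors
$\vect{u}_1,\ldots,\vect{u}_N$, with $\vect{u}_N=\one/\sqrt{N}$.

\section{The Centralized Bellman Mapping}\label{sec:central}

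Fix a discount factor $\alpha>0$ and a regularization parameter $\sigma>0$. Let
$\vect{\Phi}^{(n)}$ be the matrix with columns
$\varphi(\vect{s}_i^{(n)},a_i^{(n)})$, and $\vect{c}^{(n)}(Q)$ the vector with
entries
\begin{equation*}
  c_i^{(n)}(Q)\coloneqq g_i^{(n)}
  +\alpha\min_{a\in\mathcal{A}}Q\tr\varphi(\vect{s}_i^{(n)\prime},a)\,.
\end{equation*}
Each entry is a minimum of finitely many affine functions of $Q$, so
$\vect{c}^{(n)}$ is Lipschitz continuous. A node with access to all data could
form the network-wide covariance matrix, the basis, and the centralized B-Map:
\begin{subequations}
  \begin{align}
    \vect{C}_{\odot}
    &\coloneqq\sum\nolimits_{n\in\mathcal{N}}
      \vect{\Phi}^{(n)}\vect{\Phi}^{(n)\intercal}\,,\\
    \vect{\Psi}_{\odot}^{(n)}
    &\coloneqq(\vect{C}_{\odot}+\sigma\vect{I})^{-1}\vect{\Phi}^{(n)}\,,\\
    T_{\odot}(Q)
    &\coloneqq\sum\nolimits_{n\in\mathcal{N}}
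      \vect{\Psi}_{\odot}^{(n)}\,\vect{c}^{(n)}(Q)\,.
  \end{align}
\end{subequations}
The agents aim at a fixed point of $T_{\odot}$.

\section{The Distributed Value-Iteration Algorithm}\label{sec:algorithm}

\subsection{Distributing a sum}

Fix parameters
\begin{equation}\label{eq:parameters}
  \varpi\in[\tfrac12,1)\,,\quad \eta\in(0,2(1-\varpi))\,,\quad
  \gamma\in(0,1/\lambda_1]\,,
\end{equation}
and put $\vect{A}\coloneqq\vect{I}-\gamma\vect{L}$ and
$\vect{A}_{\varpi}\coloneqq\vect{I}-\varpi\gamma\vect{L}$. To learn the sum
$\vect{Y}\one$ of the columns of $\vect{Y}\in\Real^{d\times N}$, the agents start
from some $\vect{X}_{-1}\in\Real^{d\times N}$ and compute, for $m\geq0$,
\begin{subequations}\label{eq:rec}
  \begin{align}
    \vect{X}_0
    &\coloneqq\vect{X}_{-1}(\vect{A}_{\varpi}-\eta\vect{I})+\eta N\vect{Y}\,,
      \label{eq:rec.first}\\
    \vect{X}_{m+1}
    &\coloneqq\vect{X}_m+\vect{X}_m(\vect{A}-\eta\vect{I})\notag\\
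    &\qquad-\vect{X}_{m-1}(\vect{A}_{\varpi}-\eta\vect{I})\,.
      \label{eq:rec.step}
  \end{align}
\end{subequations}
Every step involves only exchanges between neighbors.

\subsection{Distributing covariance matrices}

Regard $D\times D$ matrices as columns of length $d=D^2$. Run~\eqref{eq:rec} with
$\vect{X}_{-1}=\vect{0}$ and
$Y^{(n)}=\vect{\Phi}^{(n)}\vect{\Phi}^{(n)\intercal}$, so that
$\vect{Y}\one=\vect{C}_{\odot}$. The $n$th column of $\vect{X}_l$ is agent $n$'s
covariance estimate, denoted by $\vect{C}_l^{(n)}$.

\subsection{The algorithm of Akiyama and Slavakis}

\begin{algo}[Distributed VI~\cite{AS}]\label{algo}
  Choose integers $1\leq J_C\leq M$ and an initial
  $\QQ[0]\in\Real^{D\times N}$. For $k=0,1,\ldots$, update
  $\QQ[k]=[Q^{(1)}[k],\ldots,Q^{(N)}[k]]$ as follows.
  \begin{enumerate}[label=\arabic*:,noitemsep]
  \item With $l_k\coloneqq k\lceil M/J_C\rceil$, form the nodal bases
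    \begin{equation}\label{eq:basis}
      \vect{\Psi}^{(n)}[k]\coloneqq
      (\vect{C}_{l_k}^{(n)}+\sigma\vect{I})^{-1}\vect{\Phi}^{(n)}\,.
    \end{equation}
    Let $\vect{T}_k(\vect{X})$ denote the matrix whose $n$th column is
    $\vect{\Psi}^{(n)}[k]\,\vect{c}^{(n)}(X^{(n)})$.
  \item Run~\eqref{eq:rec} with $\vect{Y}=\vect{T}_k(\QQ[k])$ and
    $\vect{X}_{-1}=\QQ[k]$. Call the iterates $\QQ_m[k]$, with columns
    $Q_m^{(n)}[k]$.
  \item Set $\QQ[k+1]\coloneqq\QQ_M[k]$.
  \end{enumerate}
\end{algo}

In~\cite{AS}, the covariance recursion advances at those inner steps
$m\in\{0,\ldots,M-1\}$ that are multiples of $J_C$, and idles otherwise. The index
$l_k$ counts the steps actually taken. The start $\vect{X}_{-1}=\vect{0}$ in
step~2 also appears in~\cite{AS}, and everything below holds for it unchanged.
As in~\cite{AS}, the algorithm is taken to be well defined, that is, the inverses
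in~\eqref{eq:basis} exist. By Theorem~\ref{thm:main}(iii), this is automatic for
all large $k$.

\subsection{Performance analysis of Algorithm~\ref{algo}}

For $n\in\mathcal{N}$, let $b_n\coloneqq\gamma\lambda_n\in[0,1]$ and
\begin{equation*}
  p_n\coloneqq2-\eta-b_n\,,\qquad q_n\coloneqq\varpi b_n+\eta-1\,.
\end{equation*}
The polynomial $\chi_n(\theta)\coloneqq\theta^2-p_n\theta-q_n$ has the possibly
complex roots $\theta_n^{\pm}\coloneqq(p_n\pm\sqrt{p_n^2+4q_n})/2$. The rate
introduced in~\cite{AS} is
\begin{equation*}
  \varrho=\varrho(\eta)\coloneqq
  \max\Bigl\{\max_{n<N}\abs{\theta_n^{+}},\ 1-\eta\Bigr\}\,.
\end{equation*}
The statements about VI use the following hypotheses of~\cite{AS}.

\begin{assumptions}\label{ass:VI}\mbox{}
  \begin{romanlist}
  \item $T_{\odot}$ is $\beta_{\odot}$-Lipschitz continuous for some
    $\beta_{\odot}\in(0,1)$. Its unique fixed point is denoted by $Q_{\odot}$.
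  \item The sequence $(\QQ[k])_{k\geq0}$ is bounded.
  \end{romanlist}
\end{assumptions}

Parts (i)--(iv) of the next theorem are~\cite[Thm.~5]{AS}, which is stated there
for $\gamma=1/\lambda_1$. The constant in (iv) depends, here and in~\cite{AS}, on
a bound for the iterates, and such a bound might vary with $M$. Part (v) removes
this dependence, so the error does tend to zero as $M$ grows.

\begin{thm}\label{thm:main}
  Let Assumptions~\ref{ass:setting} and~\eqref{eq:parameters} hold, and let
  $n\in\mathcal{N}$.
  \begin{romanlist}
  \item $0<\varrho<1$.
  \item For every $k$,
    \begin{equation*}
      \norm{Q_m^{(n)}[k]-\vect{T}_k(\QQ[k])\one}=\mathcal{O}(m\varrho^m)\,.
    \end{equation*}
  \item $\norm{\vect{C}_l^{(n)}-\vect{C}_{\odot}}=\mathcal{O}(l\varrho^l)$.
  \item Under Assumptions~\ref{ass:VI}, there is $C>0$ such that
    \begin{equation}\label{eq:main}
      \limsup_{k\to\infty}\,\norm{Q^{(n)}[k]-Q_{\odot}}
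      \leq\frac{C}{1-\beta_{\odot}}\,M\varrho^M\,.
    \end{equation}
  \item Under Assumption~\ref{ass:VI}(i) alone, there are $M_0$ and $C$,
    independent of $M$, $J_C$ and $\QQ[0]$, such that both
    Assumption~\ref{ass:VI}(ii) and~\eqref{eq:main} hold whenever $M\geq M_0$.
  \end{romanlist}
\end{thm}

\begin{IEEEproof}
  The proof occupies the first two parts of the appendix.
\end{IEEEproof}

Only finitely many pairs $(M,J_C)$ have $M<M_0$. Hence, for a given $\QQ[0]$,
parts (iv) and (v) together provide one constant $C$ that serves all pairs
$(M,J_C)$ for which Assumptions~\ref{ass:VI} hold.

The second theorem minimizes the rate. For $\varpi=1/2$, $\gamma=1/\lambda_1$ and
$b_{N-1}<1/2$, it gives $\eta_*=\sqrt{2b_{N-1}}-b_{N-1}$, which
is~\cite[Thm.~6]{AS}.

\begin{thm}\label{thm:eta}
  Let $\varpi$ and $\gamma$ be as in~\eqref{eq:parameters}, and put
  $b\coloneqq\min\{b_{N-1},1-\varpi\}$ and $t\coloneqq\sqrt{(1-\varpi)b}$. The
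  unique minimizer of $\varrho(\eta)$ over $(0,2(1-\varpi))$ is
  $\eta_*\coloneqq2t-b$, and $\varrho(\eta_*)=1-t$.
\end{thm}

\begin{IEEEproof}
  The proof is the last part of the appendix.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

The convergence theorem of~\cite{AS} was derived from the
identity~\eqref{eq:disc} and the two first-order inequalities~\eqref{eq:mode}
and~\eqref{eq:scalar}. Besides shortening the proof, this removed the boundedness
assumption for large $M$ and made the error constant uniform in $M$. The targets
$\vect{c}^{(n)}$ entered only through their Lipschitz continuity, so the argument
applies equally to other Lipschitz targets, such as those of policy evaluation.
Contractivity of the centralized B-Map remains a hypothesis, as it is
in~\cite{AS}.

\appendix[Proofs]

\subsection{Consensus: Theorem~\ref{thm:main}(i)--(iii)}

By~\eqref{eq:parameters}, $0<\eta<1$, so $p_n>0$ and $2-p_n=\eta+b_n>0$. Since
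$1-p_n-q_n=(1-\varpi)b_n$,
\begin{equation}\label{eq:disc}
  p_n^2+4q_n=(2-p_n)^2-4(1-\varpi)b_n\,.
\end{equation}
Let $n<N$, so that $b_n>0$. If the roots are real, then~\eqref{eq:disc} gives
$\sqrt{p_n^2+4q_n}<2-p_n$, and hence $\abs{\theta_n^-}\leq\theta_n^+<1$. Otherwise
they are conjugate, and $\abs{\theta_n^{\pm}}^2=-q_n=1-\eta-\varpi b_n<1$. This
proves (i). For $n=N$, \eqref{eq:disc} gives $\theta_N^-=1-\eta$. Thus
$\abs{\theta_n^-}\leq\varrho$ for every $n\in\mathcal{N}$.

\begin{lemma}\label{lem:consensus}
  There is a constant $K_0$ such that, for all
  $\vect{X}_{-1},\vect{Y}\in\Real^{d\times N}$ and all $m\geq1$, the iterates
  of~\eqref{eq:rec} satisfy
  \begin{equation*}
    \norm{\vect{X}_m-\vect{Y}\one\one\tr}
    \leq K_0\,m\varrho^m\,(\norm{\vect{X}_{-1}}+\norm{\vect{Y}})\,.
  \end{equation*}
\end{lemma}

\begin{IEEEproof}
  Because $\one\tr\vect{L}=\vect{0}$, the errors
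  $\vect{E}_m\coloneqq\vect{X}_m-\vect{Y}\one\one\tr$ also
  obey~\eqref{eq:rec.step}. Fix $n$ and let
  $\vect{e}_m\coloneqq\vect{E}_m\vect{u}_n$. Then
  $\vect{e}_{m+1}=p_n\vect{e}_m+q_n\vect{e}_{m-1}$, which says that each step
  multiplies $\vect{e}_m-\theta_n^-\vect{e}_{m-1}$ by $\theta_n^+$. So
  \begin{equation}\label{eq:factor}
    \vect{e}_m-\theta_n^-\vect{e}_{m-1}
    =(\theta_n^+)^m\,(\vect{e}_0-\theta_n^-\vect{e}_{-1})\,.
  \end{equation}
  If $n<N$, then $\abs{\theta_n^+}\leq\varrho$. If $n=N$, the right-hand side is
  zero, because~\eqref{eq:rec.first} gives
  \begin{equation*}
    \vect{E}_0\one=(1-\eta)(\vect{X}_{-1}\one-N\vect{Y}\one)
    =(1-\eta)\vect{E}_{-1}\one\,.
  \end{equation*}
  With $R\coloneqq\norm{\vect{E}_0}+\norm{\vect{E}_{-1}}$, it follows for every
  $n$ that
  \begin{equation}\label{eq:mode}
    \norm{\vect{e}_m}\leq\varrho\,\norm{\vect{e}_{m-1}}+\varrho^mR\,.
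  \end{equation}
  Induction from $\norm{\vect{e}_0}\leq R$ gives
  $\norm{\vect{e}_m}\leq(m+1)\varrho^mR$. Summing squares over the orthonormal
  basis $(\vect{u}_n)$ gives $\norm{\vect{E}_m}\leq2\sqrt{N}\,m\varrho^mR$ for
  $m\geq1$. The claim follows, since $\vect{E}_{-1}$ and $\vect{E}_0$ are linear
  functions of $(\vect{X}_{-1},\vect{Y})$.
\end{IEEEproof}

Parts (ii) and (iii) are the $n$th column of this estimate, with $d=D$ and
$d=D^2$, respectively.

\subsection{Value iteration: Theorem~\ref{thm:main}(iv) and (v)}

Put $\delta\coloneqq M\varrho^M>0$. The symbol $\lesssim$ denotes inequality up to
a constant factor independent of $k$, $M$, $J_C$, $\QQ[0]$ and the argument
$\vect{X}\in\Real^{D\times N}$. Define
\begin{equation*}
  F(\vect{X})\coloneqq\sum\nolimits_{n\in\mathcal{N}}
  \vect{\Psi}_{\odot}^{(n)}\,\vect{c}^{(n)}(X^{(n)})\,.
\end{equation*}
This mapping is Lipschitz continuous, and $F(Q\one\tr)=T_{\odot}(Q)$.

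The first step is to compare a VI update with $F$. By (iii), $l_k\geq k$, and
continuity of matrix inversion,
$\norm{\vect{\Psi}^{(n)}[k]-\vect{\Psi}_{\odot}^{(n)}}\leq\min\{1,\delta\}$ for
all $n$ and all large $k$. Only such $k$ are considered below. Lipschitz
continuity gives $\norm{\vect{c}^{(n)}(X^{(n)})}\lesssim1+\norm{\vect{X}}$, and
therefore
\begin{align*}
  \norm{\vect{T}_k(\vect{X})}&\lesssim1+\norm{\vect{X}}\,,\\
  \norm{\vect{T}_k(\vect{X})\one-F(\vect{X})}
  &\lesssim\delta\,(1+\norm{\vect{X}})\,.
\end{align*}
These bounds and Lemma~\ref{lem:consensus}, with $m=M$ and
$\vect{Y}=\vect{T}_k(\QQ[k])$, yield
\begin{equation}\label{eq:perturb}
  \norm{\QQ[k+1]-F(\QQ[k])\one\tr}\lesssim\delta\,(1+\norm{\QQ[k]})\,.
\end{equation}

The second step is to change the norm. Choose $w\geq1$ so that $F$ is
$\beta_{\odot}w$-Lipschitz continuous, and equip $\Real^{D\times N}$ with the norm
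\begin{equation*}
  \norm{\vect{X}}_w\coloneqq\norm{X^{(1)}}
  +w\,\norm{\vect{X}-X^{(1)}\one\tr}\,.
\end{equation*}
It is equivalent to $\norm{\cdot}$, it dominates the norm of every column, and
$\norm{Q\one\tr}_w=\norm{Q}$. Inserting
$T_{\odot}(X^{(1)})=F(X^{(1)}\one\tr)$ between $F(\vect{X})$ and $Q_{\odot}$
gives
\begin{align}
  &\norm{F(\vect{X})\one\tr-Q_{\odot}\one\tr}_w
    =\norm{F(\vect{X})-Q_{\odot}}\notag\\
  &\quad\leq\beta_{\odot}w\,\norm{\vect{X}-X^{(1)}\one\tr}
    +\beta_{\odot}\norm{X^{(1)}-Q_{\odot}}\notag\\
  &\quad=\beta_{\odot}\,\norm{\vect{X}-Q_{\odot}\one\tr}_w\,.
    \label{eq:contract}
\end{align}

Now let $v_k\coloneqq\norm{\QQ[k]-Q_{\odot}\one\tr}_w$, so that
$\norm{Q^{(n)}[k]-Q_{\odot}}\leq v_k$ and $\norm{\QQ[k]}\lesssim1+v_k$.
By~\eqref{eq:perturb}, \eqref{eq:contract} and the triangle inequality,
\begin{equation}\label{eq:scalar}
  v_{k+1}\leq\beta_{\odot}v_k+K\delta\,(1+v_k)
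\end{equation}
for all large $k$, where $K>0$ is independent of $M$, $J_C$ and $\QQ[0]$.

Under Assumption~\ref{ass:VI}(ii), $B\coloneqq\sup_kv_k$ is finite. Taking upper
limits in~\eqref{eq:scalar} gives
$(1-\beta_{\odot})\limsup_kv_k\leq K(1+B)\delta$, which proves (iv) with
$C=K(1+B)$.

For (v), use (i) to choose $M_0$ such that $K\delta\leq(1-\beta_{\odot})/2$ for
all $M\geq M_0$. Then~\eqref{eq:scalar} gives
$v_{k+1}\leq\frac12(1+\beta_{\odot})v_k+K\delta$ for all large $k$. Hence $(v_k)$
is bounded and $\limsup_kv_k\leq2K\delta/(1-\beta_{\odot})$, which proves (v)
with $C=2K$.\hfill\IEEEQED

\subsection{Learning rate: Theorem~\ref{thm:eta}}

Put $r\coloneqq1-t$. From $0<b\leq t\leq1-\varpi$ it follows that $r\geq\varpi$
and $t\leq\eta_*<2(1-\varpi)$, so $\eta_*$ is admissible. Comparing coefficients,
with $t^2=(1-\varpi)b$, shows that
\begin{equation}\label{eq:identity}
  \begin{split}
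    \chi_n(\theta)={}&(\theta-r)^2+(\eta-\eta_*)(\theta-1)\\
    &+(b_n-b)(\theta-\varpi)\,.
  \end{split}
\end{equation}

Let $\eta=\eta_*$ and $n<N$, so that $b_n\geq b$. By~\eqref{eq:identity},
$\chi_n>0$ on $(r,\infty)$, so a real $\theta_n^+$ lies in $(0,r]$. A nonreal one
has $\abs{\theta_n^+}^2=\chi_n(0)\leq r^2$. Since also $1-\eta_*\leq r$, it
follows that $\varrho(\eta_*)\leq r$.

For the lower bound, note that either $b=b_{N-1}$, or else $b=t=\eta_*=1-\varpi$
and $r=\varpi$. In both cases~\eqref{eq:identity} gives
$\chi_{N-1}(r)=-t(\eta-\eta_*)$. If $\eta=\eta_*$, then $r$ is a root, so
$\varrho(\eta_*)=r$. If $\eta>\eta_*$, then $\chi_{N-1}$ has a real root larger
than $r$, so $\varrho(\eta)>r$. Finally, let $\eta<\eta_*$. In the first case,
\begin{equation*}
  \varrho(\eta)^2\geq\theta_{N-1}^+\theta_{N-1}^-=\chi_{N-1}(0)
  =r^2+\eta_*-\eta>r^2\,,
\end{equation*}
and in the second, $\varrho(\eta)\geq1-\eta>1-\eta_*=r$.\hfill\IEEEQED

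\end{document}
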